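\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\xd}{x^\dagger}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\title[Contraction and coverage of mixed-score samplers]{Contraction and coverage of mixed-score diffusion samplers in severely ill-posed problems}
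\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A diffusion posterior sampler can be regularized by averaging its data-driven score with the score of a Gaussian posterior, with weights $1-\alpha$ and $\alpha$. The output is then no longer given by Bayes' formula, and its statistical accuracy has been unknown.

We determine this accuracy for linear inverse problems in Hilbert space with noise level $\eps$ and a low-dimensional data-driven prior. In severely ill-posed problems there is a phase transition at $\alpha=1/2$. At a regular point of the prior and for $\alpha<1/2$, the sampler contracts at rate $\eps$, satisfies a Bernstein--von Mises theorem with a non-classical covariance, and gives credible intervals with at least nominal asymptotic coverage. For $\alpha>1/2$ the exponent of the rate drops to $2(1-\alpha)$, and coverage can be arbitrarily low. A dimension-free oracle inequality extends the upper bounds to nonsmooth priors and to H\"older stability. No constant weight gives consistency for out-of-distribution targets, but a single switch of the weight does.
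\end{abstract}

\maketitle

\section{Introduction}

Score-based diffusion models make it possible to sample from posteriors whose priors are learned from data, also in function space \cite{Baldassari,Pidstrigach24,UCoS}. The gain is largest in severely ill-posed problems. There, Gaussian priors give only logarithmic contraction rates for targets of finite smoothness \cite{ASZ,KVZ}, whereas restricting the unknown to a low-dimensional set can restore H\"older or Lipschitz stability \cite{AAS}. A learned prior, however, is only as reliable as its training data.

For diffuse optical tomography, Schneider et al.\ \cite{Source} proposed to use both kinds of prior. Their regularized sampler runs the reverse diffusion with the score
\begin{equation}\label{eq:mixed}
(1-\alpha)\,\mathsf s(x,t;\mu^y)+\alpha\,\mathsf s(x,t;\nu^y),\qquad 0<\alpha<1,
\end{equation}
where $\mu^y$ is the data-driven posterior and $\nu^y$ is a Gaussian posterior. They chose $\alpha=1/2$ empirically. For smooth positive densities on a finite-dimensional space, they proved that \eqref{eq:mixed} is locally within $O(t)$ of the score of a geometric mixture. This does not describe the samples, and it does not apply to low-dimensional priors, which have no density. The survey \cite{Duong} lists as open problems a statistically justified choice of the regularization, and bounds that are uniform in the mesh and in the noise level.

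It is known that a linear combination of scores does not in general produce the corresponding product of densities \cite{BN,Du}. Bradley and Nakkiran \cite{BN} computed its output for scalar Gaussians, and guidance in Gaussian mixtures is analysed in \cite{Wu}. Feynman--Kac formulas represent the sampling bias as an expectation over paths \cite{Delgadino,Skreta}. Another line of work shows that diffusion samplers end on the support of their training distribution \cite{Baptista,Pidstrigach22}. Recovery guarantees with diffusion priors are available for exact posteriors under mixture priors \cite{Jia}, for approximations of the exact posterior process \cite{Moraffah}, and for deterministic projection schemes \cite{LT}. To our knowledge, no contraction rate, limit law or coverage result is known for \eqref{eq:mixed}.

\subsection{Our contribution}

We study the output $X$ of the regularized sampler, with exact component scores and in continuous time, when the data come from a fixed target $\xd$ at noise level $\eps$.

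The main result is Theorem \ref{thm:main}. It gives the exact order of the error for every $\alpha$ and every forward operator, at identifiable points near which the data-driven prior lives on a manifold. Suppose, for instance, that there are finitely many measurements, as in \cite{Source}, and that their span does not contain the tangent space. Then
\begin{equation}\label{eq:three}
\big(\E|X-\xd|^2\big)^{1/2}\asymp
\begin{cases}
\eps,&\alpha<1/2,\\
\eps\sqrt{\log(1/\eps)},&\alpha=1/2,\\
\eps^{2(1-\alpha)},&\alpha>1/2.
\end{cases}
\end{equation}
The same exponents hold for injective, severely ill-posed operators. A H\"older source condition moves the threshold above $1/2$.

For $\alpha<1/2$ we identify a Gaussian limit of the sampler. Its covariance $\Sigma$, the frequentist covariance $V$ of its mean and the Fisher information $\I$ satisfy
\[
\I^{-1}\preceq V\preceq\Sigma .
\]
Regularization may therefore cost efficiency, but the reported uncertainty always accounts for the loss. For $\alpha>1/2$ credible intervals can have arbitrarily low coverage.

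Theorem \ref{thm:oracle} is a non-asymptotic bound that needs no manifold structure. For $\alpha\le1/2$, the sampler inherits the rate given by a stability estimate on the support of the prior, up to logarithms. The constant does not depend on the ambient dimension or on the forward operator.

Finally, a constant weight never moves the samples off that support (Proposition \ref{prop:support}). Switching to the Gaussian score at a suitable time gives consistency outside the support and keeps an algebraic rate on it (Theorem \ref{thm:switch}).

The number $1/2$ has an elementary origin, namely the integrability of $u^{-2\alpha}$ at zero. In scalar linear equations it is familiar from generalized Brownian bridges \cite{Mansuy}, and it is visible in the formulas of \cite{BN}. The work here lies in controlling the nonlinear dynamics on a nonconvex support, and in the fact that the two scores have non-commuting linearizations.

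\section{Preliminaries}

\subsection{Bayesian inverse problems}

Let $\C$ be the injective trace class covariance of the diffusion noise on a separable Hilbert space $H$. We work in its Cameron--Martin space $E=\C^{1/2}H$, with inner product $\ip\cdot\cdot$ and norm $|\cdot|$. Adjoints and operator norms refer to $E$. A discretized problem with $\C=I$ has $E=H$ Euclidean. The data are
\[
y=A\xd+\eps\xi,\qquad 0<\eps\le e^{-1},
\]
where $A:E\to\mathcal Y$ is bounded and linear, and $\xi$ is Gaussian white noise on a separable Hilbert space $\mathcal Y$ of finite or infinite dimension. We abbreviate
\[
K=A^*A,\qquad n=\eps^{-2},\qquad L=\log(1/\eps),\qquad p=\tfrac{1+\alpha}2,\qquad s_1=\eps^{-12/(1-\alpha)}.
\]
Expectations are over both $\xi$ and the sampler, and $\|Z\|_2=(\E|Z|^2)^{1/2}$. The positive constants $c,C$ may change from line to line and never depend on $\eps$.

\subsection{The model-based and the data-driven prior}

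The model-based prior is $\nu=\N(\bar m,S)$, with $S$ injective and trace class on $E$. After rescaling $\C$ and the data, we may assume $\tr S\le1$ and $\|A\|\le1$. Let $H_S=S^{1/2}E$, with norm $|x|_S=|S^{-1/2}x|$ and dual $H_S'\supset E$. The posterior $\nu^y$ has covariance $\Gamma$ and mean $\Gamma\ell$, where
\[
\Gamma=(nK+S^{-1})^{-1}\preceq S,\qquad \ell=nA^*y+S^{-1}\bar m\in H_S'.
\]
Note that $|\Gamma^{-1/2}x|^2=n|Ax|^2+|x|_S^2$.

The data-driven prior $\mu$ is a probability measure on $E$ with support $M$. Its posterior is $\mu^y(dx)\propto\exp(n\ip y{Ax}-\frac n2|Ax|^2)\mu(dx)$. The next assumption is in force throughout. It makes $M$ compact in $E$.

\begin{assumption}\label{ass:bounded}
The target $\xd$, the mean $\bar m$ and all points of $M$ have $H_S$-norm at most $\Lambda$.
\end{assumption}

We express low dimensionality by a lower bound on the mass of balls.

\begin{assumption}\label{ass:mass}
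There are $c_0>0$ and $d\ge0$ such that $\mu\{x':|x'-x|\le r\}\ge c_0r^d$ for all $x\in M$ and $0<r\le1$.
\end{assumption}

This holds for empirical measures, for H\"older images of the uniform law on a cube, and for finite mixtures of such measures. It thus allows priors such as the one in \cite{Source}, which has one to three inclusions of random position, radius and contrast. It implies that $M$ is covered by $Cr^{-d}$ balls of radius $r$.

\subsection{Posterior sampling with the mixed score}

For the Ornstein--Uhlenbeck process $dX_t=-\frac12X_tdt+\C^{1/2}dB_t$ with $X_0\sim\pi$, the score is
\[
\mathsf s(x,t;\pi)=-\frac{x-e^{-t/2}\E(X_0\mid X_t=x)}{1-e^{-t}}.
\]
The regularized sampler $Z$ runs from $t=\infty$ to $t=0$, with noise covariance $\C$ and drift equal to $Z/2$ plus \eqref{eq:mixed}. We use the variables of stochastic localization \cite{Eldan,Montanari}, namely $s=(e^t-1)^{-1}$ and $Y_s=se^{t/2}Z$. Since $|ds/dt|=s(1+s)=(se^{t/2})^2$, the equation becomes
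\begin{equation}\label{eq:sde}
dY_s=\big[(1-\alpha)m_s+\alpha Q_s(Y_s+\ell)\big]ds+dW_s,\qquad Y_0=0 .
\end{equation}
Here $W$ is a cylindrical Wiener process on $E$, independent of $\xi$, and
\[
Q_s=(\Gamma^{-1}+s)^{-1},\qquad m_s=\int x\,\mu_s(dx),\qquad
\mu_s(dx)\propto e^{\ip{Y_s}x-\frac s2|x|^2}\mu^y(dx).
\]
The process $W$ is continuous in $H$ and in $H_S'$. The drift is a globally Lipschitz map from $H_S'$ to $H_S$, because the derivative of $m_s$ with respect to $Y_s$ is the covariance of $\mu_s$. Hence \eqref{eq:sde} has a unique strong solution. The \emph{output} is $X=\lim_{s\to\infty}Y_s/s$, whose existence is shown below.

Translating $\mu$, $\nu$ and $\xd$ by the same vector translates $Y_s/s$ by that vector. \emph{In all proofs, and in the lemmas, we therefore take $\xd=0$}, at the cost of doubling $\Lambda$.

Put $R_{s,u}=(I+s\Gamma)^\alpha(I+u\Gamma)^{-\alpha}$ for $u\le s$. Variation of constants gives $Y_s=sa_s+N_s$, where
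\begin{equation}\label{eq:split}
a_s=\frac{1-\alpha}s\int_0^sR_{s,u}m_u\,du,\qquad
N_s=\int_0^sR_{s,u}\,(dW_u+\alpha Q_u\ell\,du).
\end{equation}
The process $N$ is Gaussian and does not involve $\mu$. With $D_s=(I+s\Gamma)^{-1}$,
\begin{equation}\label{eq:ode}
sa_s'=-(1-\alpha)(a_s-m_s)-\alpha D_sa_s,\qquad dN_s=\alpha Q_s(N_s+\ell)ds+dW_s .
\end{equation}
The size of $N$ is measured by
\[
v_s(x)^2=\int_0^s|R_{s,u}x|^2du,\qquad v(s)^2=\int_0^s\Big(\frac{1+s}{1+u}\Big)^{2\alpha}du .
\]
Both increase with $s$. Direct integration gives $v(s)^2\asymp s\chi_\alpha(s)$, where
\begin{equation}\label{eq:chi}
\chi_\alpha(z)=\begin{cases}1,&\alpha<1/2,\\ \log(e+z),&\alpha=1/2,\\ (1+z)^{2\alpha-1},&\alpha>1/2.\end{cases}
\end{equation}

\begin{lemma}\label{lem:basic}
The following hold with $C=C(\alpha,\Lambda)$.
\begin{enumerate}[label=(\alph*)]
\item $|a_s|\le\sup_{u\le s}|m_u|\le C$ and $|\Gamma^{-1/2}a_s|+|\Gamma^{-1/2}m_s|\le C\sqrt n$.
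\item $\|\ip\ell x\|_2\le C|\Gamma^{-1/2}x|$ and $\|\ip{N_s}x\|_2\le Cv_s(x)\le Cv(s)|x|$.
\item For $0<u\le s$, $v_s(x)\le C(s/u)^pv_u(x)$ and $v(s)\le C(s/u)^pv(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Gamma\preceq I$, we have $I\preceq R_{s,u}\preceq(\frac{1+s}{1+u})^\alpha I\preceq(s/u)^\alpha I$. Part (a) follows because $R_{s,u}$ commutes with $\Gamma$ and $\frac{1-\alpha}s\int_0^s(s/u)^\alpha du=1$.

The first bound in (b) follows from $\ell=\sqrt nA^*\xi+S^{-1}\bar m$. The stochastic integral in $\ip{N_s}x$ has norm $v_s(x)$. The other term has norm at most $C|\int_0^s\Gamma^{-1/2}Q_uR_{s,u}x\,du|$. This is at most $Cv_s(x)$, by Cauchy--Schwarz in each eigendirection of $\Gamma$ and the identity $\int_0^\infty\gamma(1+u\gamma)^{-2}du=1$.

For (c), split the integral at $u$ and use $2\alpha\le 2p=1+\alpha$ to obtain
\[
v_s(x)^2\le(s/u)^{2p}\big(v_u(x)^2+u|x|^2/\alpha\big).
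\]
Now use $u|x|^2\le v_u(x)^2$. The proof for $v$ is the same.
\end{proof}

\section{Contraction of the regularized sampler}

\subsection{Existence and support of the output}

\begin{proposition}\label{prop:support}
For every $\alpha\in(0,1)$, $Y_s/s$ converges in mean square in $H$ to a random variable $X$, and $X\in M$ almost surely. In coordinates with $\xd=0$,
\begin{equation}\label{eq:tail}
\|X-a_s\|_2\le C(\alpha,\Lambda)\,\eps^{-1}s^{-(1-\alpha)/4},\qquad s\ge1 .
\end{equation}
In particular, $\|X-a_{s_1}\|_2\le C\eps^2$.
\end{proposition}

\begin{proof}
Define
\[
F_s=\frac s2|a_s|^2-\log\int e^{\ip{Y_s}x-\frac s2|x|^2}d\mu^y
=-\log\int e^{-\frac s2|x-a_s|^2+\ip{N_s}x}d\mu^y .
\]
Nonnegativity of $\mathrm{KL}(\mu_s\|\mu^y)$ gives
\begin{equation}\label{eq:Flower}
F_s\ge\frac s2\int|x-a_s|^2d\mu_s-\ip{N_s}{m_s}.
\end{equation}
By It\^o's formula, the first logarithm has differential $\ip{m_s}{dY_s}-\frac12|m_s|^2ds$. Together with \eqref{eq:ode}, this yields
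\begin{equation}\label{eq:dF}
dF_s=\big[(\alpha-\tfrac12)|a_s-m_s|^2-\alpha\ip{a_s-m_s}{D_sa_s}\big]ds-\ip{m_s}{dN_s}.
\end{equation}

Let $s\ge1$. By Lemma \ref{lem:basic} and $\tr\Gamma\le1$,
\[
\|\Gamma^{1/2}N_s\|_2\le Cs^p,\qquad \|\Gamma^{1/2}\ell\|_2\le C\sqrt n,\qquad |D_sa_s|\le C\sqrt{n/s}.
\]
Also $\|Q_s\|\le1/s$, and $\int\ip{m_s}{dW_s}$ is a martingale. Put $f(s)=\E F_s$ and $q(s)=\E\int|x-a_s|^2d\mu_s$, so that $\E|a_s-m_s|^2\le q(s)$. Then \eqref{eq:Flower} and \eqref{eq:dF} imply
\[
q(s)\le\frac{2f(s)}s+Cns^{p-1},\qquad f'(s)\le(2\alpha-1)_+\frac{f(s)}s+Cns^{p-1}.
\]
Since $f(1)\le Cn$ and $(2\alpha-1)_+<p$, Gr\"onwall's inequality gives $f(s)\le Cns^p$. Hence $q(s)\le Cns^{p-1}$.

By \eqref{eq:ode}, $\|sa_s'\|_2\le C\sqrt n\,s^{-(1-\alpha)/4}$. Thus $a_s$ has a limit $X$ satisfying \eqref{eq:tail}. It lies in $M$ because $\E\operatorname{dist}(a_s,M)^2\le q(s)\to0$. Finally, Lemma \ref{lem:basic}(b) gives $\E\|N_s/s\|_H^2\le C\tr(\C)\,v(s)^2/s^2\to0$.
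\end{proof}

\subsection{An oracle inequality}

\begin{theorem}\label{thm:oracle}
Let Assumption \ref{ass:mass} hold and let $\xd\in M$. Suppose that $\delta\in[\eps,1]$ satisfies
\begin{equation}\label{eq:stab}
|x-\xd|\le\delta\big(1+|A(x-\xd)|/\eps\big)\qquad\text{for all }x\in M .
\end{equation}
Then, with $C$ depending only on $\alpha,\Lambda,c_0,d$,
\[
\|X-\xd\|_2\le CL^{3/2}\times
\begin{cases}
\delta,&\alpha<1/2,\\
\delta\sqrt{\log(e/\delta)},&\alpha=1/2,\\
\delta^{2(1-\alpha)},&\alpha>1/2 .
\end{cases}
\]
\end{theorem}

\begin{remark}
A H\"older estimate $|x-\xd|\le C_0|A(x-\xd)|^b$ on $M$, with $C_0\ge1$ and $0<b\le1$, gives \eqref{eq:stab} with $\delta=C_0\eps^b$. No stability is required off $M$, and the Gaussian posterior need not be consistent. By Corollary \ref{cor:rates} below, the powers of $\delta$ cannot be improved.
\end{remark}

The proof uses two lemmas. The first bounds the noise uniformly.

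\begin{lemma}\label{lem:event}
Let $M'$ be a bounded subset of $H_S$ that is covered by $Cr^{-d}$ balls of radius $r$ in $E$, for every $r\le1$. With probability at least $1-\eps^4$, for all $s\le s_1$ and $x\in M'$,
\begin{equation}\label{eq:event}
|\ip{N_s}x|\le C\sqrt L\,v_s(x)+\eps,\qquad |\ip\xi{Ax}|\le C\sqrt L\,|Ax|+\eps^2 .
\end{equation}
\end{lemma}

\begin{proof}
Both Gaussian fields are continuous on $[0,s_1]\times M'$, since on $M'$ convergence in $E$ implies weak convergence in $H_S$. By \eqref{eq:ode} and Lemma \ref{lem:basic}(b), their increments have $L^2$-norm at most $\eps^{-C}(|s-s'|^{1/2}+|x-x'|)$. The same bound holds for the increments of their means, of $|Ax|$, and of $v_s(x)$, which is the norm of the part of $\ip{N_s}x$ driven by $W$.

Take a net of mesh $\eps^{C'}$, with $C'$ large. It has at most $\eps^{-C''}$ points. A Gaussian tail bound and a union bound give \eqref{eq:event} on the net, without the additive terms, with probability at least $1-\eps^4/2$. By Dudley's entropy bound and the Borell--TIS inequality \cite[Chapter 2]{GN}, both fields oscillate by at most $\eps^2/2$ on all cells of the net, with probability at least $1-\eps^4/2$. The right-hand sides also oscillate by at most $\eps^2/2$.
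\end{proof}

The second lemma is deterministic. It views a denoiser as an approximate projection, as in \cite{LT,PY}, so that \eqref{eq:ode} becomes an approximate gradient flow. The projection onto $M$ may be multivalued, and we use only that $\mu_s$ nearly minimizes an energy.

\begin{lemma}\label{lem:energy}
Under the assumptions of Theorem \ref{thm:oracle}, let $\rho=\sqrt L\,\delta^2v(\delta^{-2})$. If \eqref{eq:event} holds on $M$, then $\sup_{s\le s_1}|a_s|\le CL\rho$.
\end{lemma}

\begin{proof}
We have $\mu_s\propto e^{-\mathcal E_s+\zeta_s}\mu$, where
\[
\mathcal E_s(x)=\frac n2|Ax|^2+\frac s2|x-a_s|^2,\qquad \zeta_s(x)=\ip{N_s+\sqrt nA^*\xi}x .
\]
By \eqref{eq:event}, $|\zeta_s|\le C\Xi_s+2\eps$, with $\Xi_s(x)=\sqrt L(\sqrt n|Ax|+v(s)|x|)$. Moreover,
\[
\int(\mathcal E_s-\zeta_s)\,d\mu_s\le-\log\int e^{-\mathcal E_s+\zeta_s}d\mu .
\]
Restrict the last integral to the ball of radius $1/s_1$ about any $x_*\in M$. This ball has mass at least $e^{-CL}$, and $\mathcal E_s$ and $\Xi_s$ vary on it by at most $CL$. Therefore
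\begin{equation}\label{eq:gibbs}
\int\mathcal E_s\,d\mu_s\le\mathcal E_s(x_*)+C\Big(L+\Xi_s(x_*)+\int\Xi_s\,d\mu_s\Big).
\end{equation}

\emph{Step 1: the range $s\le s_0:=\delta^{-2}/16$.} Take $x_*=0$ in \eqref{eq:gibbs}. We use
\[
\mathcal E_s(x)-\mathcal E_s(0)\ge\tfrac n2|Ax|^2-s|a_s||x|,\qquad C\sqrt{Ln}\,|Ax|\le\tfrac n4|Ax|^2+C^2L,
\]
and $n|Ax|^2\ge|x|^2/(2\delta^2)-1$, which follows from \eqref{eq:stab}. For $b^2=\int|x|^2d\mu_s$ they give
\[
\frac{b^2}{8\delta^2}\le\big(s|a_s|+C\sqrt L\,v(s)\big)b+CL .
\]
Hence $|m_s|\le b\le|a_s|/2+C\rho$. Lemma \ref{lem:basic}(a) now gives $\sup_{s\le s_0}|a_s|\le C\rho$.

\emph{Step 2: near-minimality for $s_0\le s\le s_1$.} Put $\rho_s=\sqrt L\,v(s)/s$. By Lemma \ref{lem:basic}(c),
\begin{equation}\label{eq:rhos}
\sqrt{L/s}\le\rho_s\le C\rho\,(s_0/s)^{1-p}.
\end{equation}
Let $x_*$ minimize $\mathcal E_s$ on $M$. Put $e_*=\mathcal E_s(x_*)/s\le|a_s|^2/2$ and $\bar e=\int\mathcal E_sd\mu_s/s$. Since $\Xi_s/s\le C\rho_s(|a_s|+\sqrt{\mathcal E_s/s})$, inequality \eqref{eq:gibbs} gives $\bar e\le e_*+C\rho_s(\rho_s+|a_s|+\sqrt{\bar e})$. It follows that $\sqrt{\bar e}\le C(|a_s|+\rho_s)$. Consequently,
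\begin{equation}\label{eq:near}
\bar e-e_*\le C\rho_s(|a_s|+\rho),\qquad |sa_s'|\le C(|a_s|+\rho).
\end{equation}

\emph{Step 3: dissipation.} Write $\tau=\log s$, $\tau_i=\log s_i$ and $a(\tau)=a_s$. Let $a^*=\rho+\sup_{[\tau_0,\tau_1]}|a|$, and define
\[
U_\tau(a,x)=(1-\alpha)\Big(|x-a|^2+\frac ns|Ax|^2\Big)+\alpha\ip a{D_sa},\qquad
U_*(\tau)=\min_{x\in M}U_\tau(a(\tau),x).
\]
Then $0\le U_*(\tau)\le|a(\tau)|^2$. The function $U_\tau(a,x)$ is nonincreasing in $\tau$, and quadratic in $a$ with Hessian at most $2I$. By \eqref{eq:ode} and \eqref{eq:near},
\[
\int\nabla_aU_\tau(a(\tau),x)\,d\mu_s=-2\dot a(\tau),\qquad
\int U_\tau(a(\tau),x)\,d\mu_s\le U_*(\tau)+\Delta(\tau),
\]
where $\Delta(\tau)=C\rho_sa^*$. By \eqref{eq:rhos}, $\int_{\tau_0}^{\tau_1}\Delta\le C\rho a^*$.

Fix $t\le\tau_1$ and put $g(\tau)=|a(t)-a(\tau)|^2$. For $\tau_0\le\tau\le t$, these properties give
\[
U_*(t)\le\int U_\tau(a(t),x)\,d\mu_s\le U_*(\tau)+\Delta(\tau)+g'(\tau)+g(\tau).
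\]
Let $h\in(0,1]$ and $t\ge\tau_0+h$. Multiply by $e^\tau$ and integrate over $[t-h,t]$. As $g(t)=0$, we obtain
\[
|a(t)-a(t-h)|^2\le\int_0^he^{h-w}\big[U_*(t-w)-U_*(t)+\Delta(t-w)\big]dw .
\]
Now integrate over $t\in[\tau_0+h,\tau_1]$. The terms with $U_*$ telescope, and for each $w$ they leave at most $\int_{\tau_0}^{\tau_0+h}U_*$. By Step 1, \eqref{eq:near} and Gr\"onwall's inequality, $|a|\le C\rho$ on $[\tau_0,\tau_0+h]$. Hence
\begin{equation}\label{eq:diss}
\int_{\tau_0+h}^{\tau_1}|a(t)-a(t-h)|^2dt\le C\rho a^* .
\end{equation}

Let $\bar a(t)=h^{-1}\int_{t-h}^ta$. By \eqref{eq:near}, we can fix $h$ to be a small constant such that $|a-\bar a|\le a^*/2$. We have $\bar a'(t)=(a(t)-a(t-h))/h$ and $\tau_1-\tau_0\le CL$. Thus \eqref{eq:diss} and Cauchy--Schwarz give $|\bar a|\le C\rho+C\sqrt{L\rho a^*}$. Therefore $a^*\le C\rho+C\sqrt{L\rho a^*}$, which implies $a^*\le CL\rho$.
\end{proof}

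\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Apply Lemma \ref{lem:event} with $M'=M$. Since $|a_{s_1}|\le C$ always, Lemma \ref{lem:energy} and Proposition \ref{prop:support} give $\|X\|_2\le CL\rho+C\eps^2$. It remains to note that $\rho\asymp\sqrt L\,\delta\,\chi_\alpha(\delta^{-2})^{1/2}$.
\end{proof}

\section{Exact rate and uncertainty quantification}

In this section all objects are fixed and $\eps\to0$.

\begin{assumption}\label{ass:regular}
The target $\xd$ belongs to $M$. Near $\xd$, the set $M$ is a $C^2$ submanifold of $E$ of finite positive dimension, on which $\mu$ has a positive Lipschitz density with respect to surface measure. The tangent space $T$ at $\xd$ is contained in $H_S$. The operator $A$ is injective on $T$, and $Ax\ne A\xd$ for $x\in M\setminus\{\xd\}$.
\end{assumption}

Let $P$ be the orthogonal projection onto $T$, and let $P^\perp=I-P$. The Fisher information is $\I=PK|_T$. With $\chi_\alpha$ from \eqref{eq:chi}, define
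\begin{equation}\label{eq:rate}
r_\eps^2=\eps^2\tr\big[P\,\chi_\alpha(\Gamma/\eps^2)\,P\big].
\end{equation}
For $\varphi\in E$ with $P\varphi\ne0$ and for $z>0$, consider the credible interval
\begin{equation}\label{eq:interval}
\E\big(\ip\varphi X\mid y\big)\pm z\operatorname{Var}\big(\ip\varphi X\mid y\big)^{1/2}.
\end{equation}
Its nominal level is $\mathbb P(|\N(0,1)|\le z)$. Its coverage is the probability that it contains $\ip\varphi\xd$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:mass} and \ref{ass:regular} hold.
\begin{enumerate}[label=(\roman*)]
\item For every $\alpha\in(0,1)$,
\[
\E|X-\xd|^2\asymp\E\tr\operatorname{Cov}(X\mid y)\asymp r_\eps^2 .
\]
\item Let $\alpha<1/2$. There are a bounded operator $\G:\mathcal Y\to T$ and a covariance $\Sigma$ on $T$, given in \eqref{eq:limits} and depending only on $\alpha,A,T$, such that in the quadratic Wasserstein distance
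\[
\E\,\W_2^2\Big(\operatorname{Law}\Big(\frac{X-\xd}\eps\,\Big|\,y\Big),\ \N(\G\xi,\Sigma)\Big)\to0 .
\]
With $V=\G\G^*$ we have $\I^{-1}\preceq V\preceq\Sigma$, and $V=\Sigma$ if and only if $KT\subset T$. The coverage of \eqref{eq:interval} tends to
\[
\mathbb P\Big(|\N(0,1)|\le z\sqrt{\ip\varphi{\Sigma P\varphi}/\ip\varphi{VP\varphi}}\Big),
\]
which is at least the nominal level.
\item Let $\alpha>1/2$, and suppose that $T$ is not orthogonal to $\ker A\cap H_S$. Then there is $\varphi\in T\setminus\{0\}$ such that, for every $z$, the limit superior of the coverage of \eqref{eq:interval} can be made arbitrarily small by a fixed choice of $\bar m\in H_S$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rates}
Under the same assumptions, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $T$ is not orthogonal to $\ker A\cap H_S$, then \eqref{eq:three} holds. For $\dim\mathcal Y<\infty$, this condition is equivalent to $T\not\subset\ran A^*$.
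\item If $\tr P\Gamma P=\eps^{o(1)}$, then $\|X-\xd\|_2=\eps^{\min\{1,2(1-\alpha)\}+o(1)}$.
\item If $\alpha>1/2$ and $T\subset\ran K^{\alpha-1/2}$, then $\|X-\xd\|_2\asymp\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $\chi_\alpha$ is positive, concave and nondecreasing, and $\Gamma\preceq I$. Hence
\[
\eps^2\chi_\alpha(n)\tr P\Gamma P\le r_\eps^2\le\eps^2\chi_\alpha(n)\dim T .
\]
This gives (b). For $\eta\in T$ and $0\ne x\in\ker A\cap H_S$, Cauchy--Schwarz gives
\begin{equation}\label{eq:kernel}
\ip\eta{\Gamma\eta}\ge\ip\eta x^2/|x|_S^2 ,
\end{equation}
and \eqref{eq:three} follows. If $\dim\mathcal Y<\infty$, a linear functional on $H_S$ vanishes on $\ker A\cap H_S$ exactly when it is a combination of the measurements. As $H_S$ is dense in $E$, this completes (a). For (c), the Heinz inequality and $K\preceq\eps^2\Gamma^{-1}$ give $\|(\Gamma/\eps^2)^{\alpha-1/2}K^{\alpha-1/2}\|\le1$.
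\end{proof}

\begin{remark}
Case (b) describes severe ill-posedness: the Gaussian posterior variance along $T$ decays more slowly than any power of $\eps$. For example, let $K$ and $S$ have common eigenvectors $e_j$, with eigenvalues $e^{-2j}$ and $cj^{-b}$. Suppose that some $\eta\in T$ has $|\ip\eta{e_j}|\ge j^{-b'}$ for large $j$. The index $j=\lceil L\rceil$ alone gives $\tr P\Gamma P\ge cL^{-b-2b'}$.
\end{remark}

\begin{remark}
By a Taylor expansion and compactness, Assumption \ref{ass:regular} implies
\begin{equation}\label{eq:lip}
|A(x-\xd)|\ge c|x-\xd|,\qquad |P^\perp(x-\xd)|\le C|x-\xd|^2\qquad(x\in M).
\end{equation}
Take finitely many measurements, $T\not\subset\ran A^*$ and $\alpha>1/2$. Then the samples miss the data by order $\eps^{2(1-\alpha)}$, although $\mu^y$ and $\nu^y$ both fit them to order $\eps$. The geometric mixture interpretation cannot predict this, since a geometric mixture of two posteriors contains the likelihood with exponent one.
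\end{remark}

To prove Theorem \ref{thm:main}, we compare the sampler with a linear system in the rescaled time $\sigma=\eps^2s$. Put $\sigma_1=\eps^2s_1$, $K_\eps=\eps^2\Gamma^{-1}=K+\eps^2S^{-1}$, $K_0=K$, and
\[
G_u=(\I+u)^{-1}P,\qquad B_u^\eps=(1-\alpha)G_u+\alpha(K_\eps+u)^{-1}.
\]
Let $\Phi^\eps(\sigma,u)$ solve $\partial_\sigma\Phi^\eps=B^\eps_\sigma\Phi^\eps$ with $\Phi^\eps(u,u)=I$. If $\kappa>0$ is the least eigenvalue of $\I$, then $\|B_u^\eps\|\le\frac{1-\alpha}{\kappa+u}+\frac\alpha u$. So for all $\eps\ge0$ and $0<u\le\sigma$,
\begin{equation}\label{eq:Phi}
\|\Phi^\eps(\sigma,u)\|\le\Big(\frac\sigma u\Big)^\alpha\Big(\frac{\kappa+\sigma}{\kappa+u}\Big)^{1-\alpha}\le\frac\sigma u .
\end{equation}
Define $\Psi_u^\eps=\sigma_1^{-1}P\Phi^\eps(\sigma_1,u)$ for $u\le\sigma_1$, and $\Psi^\eps_u=0$ otherwise. Then
\begin{equation}\label{eq:Psi}
\|\Psi_u^\eps\|\le Cu^{-\alpha}(1+u)^{\alpha-1}.
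\end{equation}
Finally, $\widetilde W_u=\eps W_{nu}$ is again a cylindrical Wiener process.

\begin{lemma}\label{lem:linear}
Let $\widehat X=\eps\big(\G^\eps\xi+b^\eps+\int_0^\infty\Psi_u^\eps\,d\widetilde W_u\big)$, where
\[
\G^\eps=\int_0^\infty\Psi_u^\eps B_u^\eps A^*du,\qquad
b^\eps=\alpha\eps\int_0^\infty\Psi_u^\eps(K_\eps+u)^{-1}S^{-1}\bar m\,du .
\]
Then $\|\widehat X\|_2\le Cr_\eps$ and $\|X-\widehat X\|_2=o(r_\eps)$.
\end{lemma}

\begin{proof}
Let $(\eta_i)$ be an orthonormal basis of $T$. Let $\Omega$ be the event of Lemma \ref{lem:event} for $M'=M\cup P^\perp M\cup\{\eta_i\}$. For $s=n\sigma\le s_1$, put
\[
z_s=Y_s+\sqrt nA^*\xi,\qquad f_s=\eps^2G_\sigma(N_s+\sqrt nA^*\xi),\qquad
\hat\theta_s=\eps^2G_\sigma z_s=\sigma G_\sigma a_s+f_s .
\]
For an eigenvalue $\gamma$ of $\Gamma$, we have $\int_0^n(\frac{1+n\gamma}{1+u\gamma})^{2\alpha}du=v(n\gamma)^2/\gamma\asymp n\chi_\alpha(n\gamma)$. Hence
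\begin{equation}\label{eq:vr}
\sum_iv_n(\eta_i)^2\asymp n^2r_\eps^2,\qquad \eps\le r_\eps\le C\eps^{1-\alpha}.
\end{equation}
Lemma \ref{lem:basic}(b),(c) and \eqref{eq:event} now give
\begin{equation}\label{eq:f}
\|f_s\|_2\le Cr_\eps(1+\sigma)^{p-1},\qquad \sup_{s\le s_1}|f_s|\le C\sqrt L\,r_\eps\quad\text{on }\Omega .
\end{equation}

\emph{Step 1: linearization of the denoiser.} Put $\beta=\eps^{(1-\alpha)/4}$. We claim that on $\Omega$, for small $\eps$ and all $s\le s_1$,
\begin{equation}\label{eq:laplace}
|m_s-\hat\theta_s|\le C\sqrt\beta\,(|\hat\theta_s|+\eps).
\end{equation}
Let $k=n+s$. By \eqref{eq:lip}, Lemma \ref{lem:energy} applies with $\delta=C\eps$ and gives $|a_s|\le CL^{3/2}\beta^4$. Also $\sqrt n+v(s)\le Ck^p\le Ck\beta^4$. Thus
\begin{equation}\label{eq:z}
|\ip{z_s}x|\le k\beta^2|x|+2\eps\quad(x\in M'),\qquad |\hat\theta_s|\le C\beta^2 .
\end{equation}

The density of $\mu_s$ with respect to $\mu$ is proportional to $\exp(\ip{z_s}x-\frac n2|Ax|^2-\frac s2|x|^2)$. Integration over the ball of radius $1/s_1$ about $0$ shows that the normalizing constant is at least $e^{-CL}$. For $|x|\ge\beta$, the exponential is at most $Ce^{-ck\beta^2}$, by \eqref{eq:lip} and \eqref{eq:z}. Since $k\beta^2\ge\eps^{-3/2}$, we get $\mu_s(|x|\ge\beta)\le e^{-1/\eps}$.

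Near $0$, the set $M$ is a graph $x=\theta+\psi(\theta)$, with $\theta\in T$, $\psi(\theta)=P^\perp x$ and $|\psi(\theta)|\le C|\theta|^2$. Condition $\mu_s$ on the part of the graph over $\{|\theta|\le\beta\}$, and let $\tilde\mu$ be the resulting law of $\theta$. Let $\pi=\N(\hat\theta_s,\eps^2G_\sigma)$ on $T$. Its covariance is of order $1/k$, so $\pi(|\theta|>\beta)\le\beta$. We have $\tilde\mu\propto e^{\mathcal R}1_{|\theta|\le\beta}\,\pi$, where by \eqref{eq:z} and the Lipschitz density,
\[
|\mathcal R(\theta)|\le Ck\beta^2|\theta|^2+2\eps+Ck|\theta|^3+C|\theta|\le C\beta(1+k|\theta|^2).
\]
Write $\W=\W_2(\tilde\mu,\pi)$. Jensen's inequality, applied to the normalizing constant of $\tilde\mu$, gives
\[
\mathrm{KL}(\tilde\mu\|\pi)\le C\beta\Big(1+k\int|\theta|^2d(\tilde\mu+\pi)\Big)\le C\beta\big(1+k|\hat\theta_s|^2+k\W^2\big).
\]
Talagrand's inequality \cite{Talagrand} states that $\W^2\le2\|\operatorname{Cov}\pi\|\,\mathrm{KL}(\tilde\mu\|\pi)$. For small $\eps$ it follows that $\W\le C\sqrt\beta(|\hat\theta_s|+\eps)$. Finally,
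\[
|m_s-\hat\theta_s|\le\W+C\beta\int|\theta|\,d\tilde\mu+Ce^{-1/\eps},
\]
which proves \eqref{eq:laplace}.

\emph{Step 2: propagation.} By \eqref{eq:ode}, the derivative of $\sigma a_{n\sigma}$ equals $B^\eps_\sigma\sigma a_{n\sigma}+(1-\alpha)(f_{n\sigma}+m_{n\sigma}-\hat\theta_{n\sigma})$. Thus
\begin{equation}\label{eq:duh}
a_{n\sigma}=\frac{1-\alpha}\sigma\int_0^\sigma\Phi^\eps(\sigma,u)\big(f_{nu}+m_{nu}-\hat\theta_{nu}\big)du .
\end{equation}
Let $\hat a_{n\sigma}$ be the right-hand side with $m-\hat\theta$ omitted. By \eqref{eq:Phi} and \eqref{eq:f}, $\|\hat a_{s_1}\|_2\le Cr_\eps$.

By \eqref{eq:Phi}, $\sigma^{-1}\int_0^\sigma\|\Phi^\eps(\sigma,u)\|du\le CL$ for $\sigma\le\sigma_1$. Also $|\hat\theta_s|\le|a_s|+|f_s|$ and $L\sqrt\beta\to0$. On $\Omega$, equations \eqref{eq:f}, \eqref{eq:laplace} and \eqref{eq:duh} therefore give, in turn,
\[
\sup_{s\le s_1}|a_s|\le CL^{3/2}r_\eps,\qquad \sup_{s\le s_1}|a_s-\hat a_s|\le CL^{5/2}\sqrt\beta\,r_\eps .
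\]
The complement of $\Omega$ has probability at most $\eps^4$. As $a_{s_1}$ is bounded and $\hat a_{s_1}$ is Gaussian, it contributes $O(\eps^2+\eps r_\eps)$ in $L^2$. Proposition \ref{prop:support} now gives $\|X-\hat a_{s_1}\|_2=o(r_\eps)$. Since $X\in M$, \eqref{eq:lip} gives $\|P^\perp X\|_2\le C(L^3r_\eps^2+\eps^2)=o(r_\eps)$. Moreover, $\|PN_{s_1}/s_1\|_2\le Cs_1^{p-1}=C\eps^6$.

It remains to check that $P(\hat a_{s_1}+N_{s_1}/s_1)=\widehat X$. The process $\widetilde Y_\sigma=\eps(n\sigma\hat a_{n\sigma}+N_{n\sigma})$ starts at $0$ and satisfies
\[
d\widetilde Y_\sigma=\big[B_\sigma^\eps(\widetilde Y_\sigma+A^*\xi)+\alpha\eps(K_\eps+\sigma)^{-1}S^{-1}\bar m\big]d\sigma+d\widetilde W_\sigma .
\]
Variation of constants gives $\eps P\widetilde Y_{\sigma_1}/\sigma_1=\widehat X$, as required.
\end{proof}

The next lemma identifies the limit of the linear system. Its part (b) shows that errors accumulated at high diffusion noise are not cancelled later, which is the source of the lower bounds.

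\begin{lemma}\label{lem:limit}
Let $\alpha\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item For $u>0$, the limit $\Psi_u=\lim_{\sigma\to\infty}\sigma^{-1}P\Phi^0(\sigma,u)$ exists and $\Psi^\eps_u\to\Psi_u$ in norm. Moreover, $\Psi_u'=-\Psi_uB_u^0$, and $u\Psi_u\to P$ as $u\to\infty$.
\item The operator $J=(1-\alpha)\int_0^\infty u^\alpha\Psi_uG_u\,du$ satisfies $\ip\eta{J\eta}>0$ for $0\ne\eta\in T$. In particular, $J=PJP$ is invertible on $T$.
\item There are operators $J^\eps=PJ^\eps P\to J$ such that $\|\Psi_u^\eps-J^\eps(K_\eps+u)^{-\alpha}\|\le C$ for $0<u\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $T\subset H_S$, we have $\|K_\eps^{1/2}P\|\le C$. Hence $\|K_\eps(K_\eps+\sigma)^{-1}P\|\le C\sigma^{-1/2}$, and so $\|P(I-\sigma B_\sigma^\eps)\|\le C\sigma^{-1/2}$. By \eqref{eq:Phi}, uniformly in $0\le\eps\le e^{-1}$,
\[
\big\|\partial_\sigma\big[\sigma^{-1}P\Phi^\eps(\sigma,u)\big]\big\|\le Cu^{-1}\sigma^{-3/2}.
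\]
This proves the existence of $\Psi_u$ and the bound $\|u\Psi_u-P\|\le Cu^{-1/2}$. It also reduces the convergence of $\Psi^\eps_u$ to that of $P\Phi^\eps(\sigma,u)$ for fixed $\sigma$.

For $x\in\ran S$ we have $(K_\eps+u)^{-1}(K+u)x-x=-\eps^2(K_\eps+u)^{-1}S^{-1}x\to0$. So the self-adjoint operators $B_u^\eps$ converge strongly to $B_u^0$. By the Dyson series, $\Phi^\eps(\sigma,u)^*$ converges strongly as well. As $P$ has finite rank, $P\Phi^\eps(\sigma,u)$ converges in norm. The differential equation follows from $\Psi_u=\Psi_\sigma\Phi^0(\sigma,u)$.

(b) Fix $0\ne\eta\in T$ and define
\[
Z_\sigma=(1-\alpha)\int_0^\sigma\Phi^0(\sigma,u)u^\alpha G_u\eta\,du,\qquad g_\sigma=G_\sigma(Z_\sigma+\sigma^\alpha\eta)\in T .
\]
Then $Z'=(1-\alpha)g+\alpha(K+\sigma)^{-1}Z$. By \eqref{eq:Phi}, $Z_\sigma=O(\sigma^{1+\alpha})$ and $g_\sigma=O(\sigma^\alpha)$ as $\sigma\to0$. By dominated convergence, $g_\sigma\to J\eta$ as $\sigma\to\infty$. The vector
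\[
w_\sigma=(K+\sigma)^{1-\alpha}g_\sigma-(K+\sigma)^{-\alpha}Z_\sigma
\]
satisfies $w'=(K+\sigma)^{1-\alpha}g'$ and $P(K+\sigma)^\alpha w=\sigma^\alpha\eta$. In particular $w_\sigma\neq0$.

Let $\Theta_\sigma=\sigma^{-\alpha}(K+\sigma)^{2\alpha-1}$. The two identities give $\ip\eta{g'}=\ip{\Theta w}{w'}$. The derivative $\Theta'_\sigma$ is negative definite, because $-\alpha/\sigma+(2\alpha-1)/(\lambda+\sigma)<0$ for every $\lambda\ge0$. Therefore
\[
\frac d{d\sigma}\Big[\ip\eta{g_\sigma}-\tfrac12\ip{\Theta_\sigma w_\sigma}{w_\sigma}\Big]=-\tfrac12\ip{\Theta'_\sigma w_\sigma}{w_\sigma}>0 .
\]
The bracket tends to zero as $\sigma\to0$, since
\[
\ip{\Theta w}w=\sigma^{-\alpha}\big|(K+\sigma)^{1/2}g-(K+\sigma)^{-1/2}Z\big|^2=O(\sigma^\alpha).
\]
Hence $\ip\eta{g_\sigma}$ is bounded below by a positive increasing function, and $\ip\eta{J\eta}>0$.

(c) Let $\widetilde R_{\sigma,u}=R_{n\sigma,nu}=(K_\eps+\sigma)^\alpha(K_\eps+u)^{-\alpha}$. Differentiating $\Psi^\eps_\sigma\widetilde R_{\sigma,u}$ in $\sigma$ gives
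\[
\Psi_u^\eps=\sigma_1^{-1}P\widetilde R_{\sigma_1,u}+(1-\alpha)\int_u^{\sigma_1}\Psi_\sigma^\eps G_\sigma\widetilde R_{\sigma,u}\,d\sigma .
\]
Since $0\le(\lambda+\sigma)^\alpha-\sigma^\alpha\le\lambda^\alpha$ for $\lambda\geq0$,
\begin{equation}\label{eq:Rapprox}
\|\widetilde R_{\sigma,u}-\sigma^\alpha(K_\eps+u)^{-\alpha}\|\le1 .
\end{equation}
Put $J^\eps=\sigma_1^{\alpha-1}P+(1-\alpha)\int_0^{\sigma_1}\sigma^\alpha\Psi^\eps_\sigma G_\sigma\,d\sigma$. By \eqref{eq:Psi}, replacing $\widetilde R$ as in \eqref{eq:Rapprox} costs $O(1)$, and extending the integral to $[0,u]$ then costs $O(u^{1-\alpha})$. Dominated convergence gives $J^\eps\to J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given $y$, the variable $\widehat X/\eps$ is Gaussian with mean $\G^\eps\xi+b^\eps$ and covariance $\Sigma^\eps=\int_0^\infty\Psi_u^\eps\Psi_u^{\eps*}du$.

(i) By Lemma \ref{lem:linear}, it suffices to show that $\tr\Sigma^\eps\ge cr_\eps^2/\eps^2$. The operators involved have rank at most $\dim T$, so their operator and Hilbert--Schmidt norms are comparable. Lemma \ref{lem:limit}(b),(c), together with \eqref{eq:Rapprox} and \eqref{eq:vr}, gives
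\[
(\tr\Sigma^\eps)^{1/2}\ge c\Big(\int_0^1\|P\widetilde R_{1,u}\|_{\rm HS}^2\,du\Big)^{1/2}-C\ge c\,\frac{r_\eps}\eps-C .
\]
By Lemma \ref{lem:limit}(a) and Fatou's lemma, $\liminf\tr\Sigma^\eps>0$. The two bounds together prove the claim.

(ii) From $K_\eps=A^*A+\eps^2S^{-1}$ and $\I=PA^*A|_T$ we obtain
\[
\|B_u^\eps A^*\|\le u^{-1/2},\qquad \|\eps(K_\eps+u)^{-1}S^{-1/2}\|\le u^{-1/2}.
\]
The last operator tends to zero on the dense set $H_S$, hence strongly. For $\alpha<1/2$, the bound in \eqref{eq:Psi} is square integrable, and it is integrable after multiplication by $u^{-1/2}$. By dominated convergence, $b^\eps\to0$, $\G^\eps\to\G$ and $\Sigma^\eps\to\Sigma$, where
\begin{equation}\label{eq:limits}
\G=\int_0^\infty\Psi_uB^0_uA^*du=\lim_{u\to0}\Psi_uA^*,\qquad \Sigma=\int_0^\infty\Psi_u\Psi_u^*\,du .
\end{equation}
With Lemma \ref{lem:linear}, this proves the Wasserstein limit. In particular, the conditional means and variances converge.

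We turn to the covariances. Since $B_u^0(K+u)P=P$, the derivative of $\Psi_u(K+u)P$ vanishes. Its limit at infinity is $P$, so
\begin{equation}\label{eq:unbiased}
\Psi_u(K+u)P=P\qquad(u>0).
\end{equation}
Letting $u\to0$ gives $\G AP=P$. Thus $\G=\I^{-1}PA^*+\mathcal D$ with $\mathcal DAP=0$, and $V=\I^{-1}+\mathcal D\mathcal D^*\succeq\I^{-1}$.

By \eqref{eq:unbiased}, $\Psi_u(K+u)B_u^0=\alpha\Psi_u+(1-\alpha)G_u$. Hence
\begin{align*}
-\frac d{du}\big[\Psi_u(K+u)\Psi_u^*\big]
&=(2\alpha-1)\Psi_u\Psi_u^*+(1-\alpha)(G_u\Psi_u^*+\Psi_uG_u)\\
&=\alpha\Psi_u\Psi_u^*+(1-\alpha)\big[G_u^2-(\Psi_u-G_u)(\Psi_u-G_u)^*\big].
\end{align*}
The bracket on the left tends to $0$ as $u\to\infty$. It tends to $V$ as $u\to0$, because $u\|\Psi_u\|^2\le Cu^{1-2\alpha}$. Since $\int_0^\infty G_u^2du=\I^{-1}$ on $T$, integration gives
\begin{equation}\label{eq:gap}
\Sigma-V=\frac{1-\alpha}\alpha\Big[V-\I^{-1}+\int_0^\infty(\Psi_u-G_u)(\Psi_u-G_u)^*du\Big]\succeq0 .
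\end{equation}
The coverage formula follows, since $\ip\varphi{\G\xi}$ is a nondegenerate centred Gaussian variable with variance $\ip\varphi{VP\varphi}$.

If $V=\Sigma$, then \eqref{eq:gap} forces $\Psi_u=G_u$. The equation $\Psi'=-\Psi B^0$ then gives $G_u=P(K+u)^{-1}$. This operator is self-adjoint, so $P$ commutes with $K$. Conversely, if they commute, then $P\Phi^0(\sigma,u)=(\I+\sigma)G_u$. In that case $\Psi_u=G_u$ and $V=\Sigma=\I^{-1}$.

(iii) By \eqref{eq:kernel}, there is $\eta\in T$ with $\ip\eta{\Gamma\eta}\ge c$ for all $\eps$. Take $\bar m=tS\eta$ with $t>0$. Apply Lemma \ref{lem:limit}(c) for $u\le1$ and \eqref{eq:Psi} for $u\ge1$. Since $K_\eps\succeq\eps^2I$, we obtain
\[
\eps b^\eps=t\eps^2\Big[\alpha J^\eps\int_0^1(K_\eps+u)^{-1-\alpha}\eta\,du+O(L)\Big]
=t\eps^{2-2\alpha}\big[J\Gamma^\alpha\eta+o(1)\big].
\]
Choose $\varphi\in T$ with $J^*\varphi=\eta$. As $\Gamma^\alpha\succeq\Gamma$, we have $\ip\varphi{\eps b^\eps}\ge ct\eps^{2-2\alpha}$ for small $\eps$.

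The other two terms of $\widehat X$ do not depend on $t$. By Lemma \ref{lem:linear} with $\bar m=0$, their $L^2$-norms are at most $Cr_\eps\le C\eps^{2-2\alpha}$. For fixed $t$, the error $X-\widehat X$ is $o(\eps^{2-2\alpha})$ in $L^2$. Chebyshev's inequality now bounds the limit superior of the coverage by $C(1+z)^2/t^2$, with $C$ independent of $t$.
\end{proof}

\section{Regularization for out-of-distribution targets}

By Proposition \ref{prop:support}, a constant weight gives $|X-\xd|\ge\operatorname{dist}(\xd,M)$ at every noise level. If $\mu$ is an empirical measure, the output is a training image. A change of schedule removes this obstruction without retraining.

Fix $\vartheta\in(0,1)$ and let $s_*=\eps^{-2(1-\vartheta)}$. Run \eqref{eq:sde} with a weight $\alpha<1/2$ for $s\le s_*$, and with weight $1$ afterwards. Denote the output by $X_*$, and let
\[
\omega(r)=\sup\{\|x\|_H:\ |x|\le1,\ |Ax|\le r\}
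\]
be the modulus of stability on the unit ball of $E$. If $A$ is injective, then $\omega(r)\to0$ as $r\to0$, because $E$ is compactly embedded in $H$.

\begin{theorem}\label{thm:switch}
For every target satisfying Assumption \ref{ass:bounded},
\[
\big(\E\|X_*-\xd\|_H^2\big)^{1/2}\le C\big(\eps^{1-\vartheta}+\omega(\eps^\vartheta)\big).
\]
Under the assumptions of Theorem \ref{thm:oracle}, the same sampler also satisfies
\[
\big(\E\|X_*-\xd\|_H^2\big)^{1/2}\le C\big(\eps^{1-\vartheta}+L^{3/2}\delta\big).
\]
The constants depend only on $\alpha,\Lambda,\tr\C$ and, in the second bound, on $c_0,d$.
\end{theorem}

\begin{remark}
Under logarithmic stability, $\omega(r)\asymp(\log\frac1r)^{-b}$, we have $\omega(\eps^\vartheta)\asymp\omega(\eps)$. Off $M$, the sampler then attains the stability rate $\omega(\eps)$ for every $\vartheta$. On $M$, it loses at most the arbitrarily small power $\eps^{-\vartheta}$ against Theorem \ref{thm:oracle}. It does not need to know whether $\xd\in M$.
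\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:switch}]
After the switch, $d[Q_s(Y_s+\ell)]=Q_s\,dW_s$, and $\int_{s_*}^\infty Q_s^2ds=Q_{s_*}$. So the drift converges, and $Y_s/s$ has the same limit. This limit is $X_*=x_1+x_2$, where
\[
x_1=s_*Q_{s_*}a_{s_*},\qquad x_2=Q_{s_*}(N_{s_*}+\ell)+\int_{s_*}^\infty Q_s\,dW_s .
\]
As $\alpha<1/2$, we have $v(s_*)\le C\sqrt{s_*}$. Also $\|\Gamma^{-1/2}Q_s\|\le s^{-1/2}$. Lemma \ref{lem:basic}(b) therefore gives $\|\ip{x_2}x\|_2\le Cs_*^{-1/2}|x|$ for all $x\in E$. Hence $\E\|x_2\|_H^2\le C\tr(\C)/s_*$.

Next, $|x_1|\le|a_{s_*}|\le C$ and $|Ax_1|\le\eps|\Gamma^{-1/2}x_1|\le C\eps\sqrt{s_*}=C\eps^\vartheta$. Thus $\|x_1\|_H\le C\omega(\eps^\vartheta)$, which proves the first bound. For the second, Lemmas \ref{lem:event} and \ref{lem:energy} give $\|x_1\|_2\le\|a_{s_*}\|_2\le CL^{3/2}\delta$.
\end{proof}

\section{Discussion and Conclusions}

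The results give a statistical criterion for the mixing weight that does not depend on the discretization. At regular targets, every $\alpha<1/2$ preserves the parametric rate and gives asymptotically valid credible intervals. In a severely ill-posed problem, every $\alpha>1/2$ loses a power of the noise level. The value $1/2$ selected in \cite{Source} is the largest one that preserves the exponent of the rate in such problems.

Identity \eqref{eq:gap} offers a mechanism for the increase in coverage under regularization reported in \cite{Source}. Those experiments are not a test of our theorem, since they use a trained network, early stopping and a fixed noise level. Our analysis does not include errors from training or time discretization. It also assumes that targets lie in the Cameron--Martin space of the Gaussian prior. This is automatic on any mesh, but a mesh-independent bound $\Lambda$ can require smoothing of discontinuous inclusions. Rougher targets, nonlinear forward maps and a data-driven choice of the switching time remain open.

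\begin{thebibliography}{99}

\bibitem{ASZ} S. Agapiou, A. M. Stuart and Y.-X. Zhang, Bayesian posterior contraction rates for linear severely ill-posed inverse problems, \emph{J. Inverse Ill-Posed Probl.} 22 (2014).

\bibitem{AAS} G. S. Alberti, \'A. Arroyo and M. Santacesaria, Inverse problems on low-dimensional manifolds, \emph{Nonlinearity} 36 (2023).

\bibitem{Baldassari} L. Baldassari, A. Siahkoohi, J. Garnier, K. S{\o}lna and M. V. de Hoop, Conditional score-based diffusion models for Bayesian inference in infinite dimensions, \emph{NeurIPS} (2023).

\bibitem{Baptista} R. Baptista, A. Dasgupta, N. B. Kovachki, A. Oberai and A. M. Stuart, Memorization and regularization in generative diffusion models, arXiv:2501.15785.

\bibitem{BN} A. Bradley and P. Nakkiran, Classifier-free guidance is a predictor-corrector, arXiv:2408.09000.

\bibitem{Delgadino} M. G. Delgadino, S. Motsch, A. Parulekar, W. Porteous and S. Shakkottai, Diffusion-based posterior sampling: a Feynman--Kac analysis of bias and stability, arXiv:2605.06538.

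\bibitem{Du} Y. Du et al., Reduce, reuse, recycle: compositional generation with energy-based diffusion models and MCMC, \emph{ICML} (2023).

\bibitem{Duong} D.-L. Duong, Accelerating posterior sampling in Bayesian inverse problems with diffusion models: an online--offline perspective, arXiv:2611.01300.

\bibitem{Eldan} R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, \emph{Geom. Funct. Anal.} 23 (2013).

\bibitem{GN} E. Gin\'e and R. Nickl, \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}, Cambridge University Press, 2016.

\bibitem{Jia} J. Jia, W. Yuan, S. Liu, L. Shen and G. Wang, Weak diffusion priors can still achieve strong inverse-problem performance, arXiv:2601.22443.

\bibitem{KVZ} B. T. Knapik, A. W. van der Vaart and J. H. van Zanten, Bayesian recovery of the initial condition for the heat equation, \emph{Comm. Statist. Theory Methods} 42 (2013).

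\bibitem{LT} O. Leong and Y. Traonmilin, A recovery theory for diffusion priors: deterministic analysis of the implicit prior algorithm, arXiv:2509.20511.

\bibitem{Mansuy} R. Mansuy, On a one-parameter generalization of the Brownian bridge and associated quadratic functionals, \emph{J. Theoret. Probab.} 17 (2004).

\bibitem{Montanari} A. Montanari, Sampling, diffusions, and stochastic localization, arXiv:2305.10690.

\bibitem{Moraffah} B. Moraffah and R. Moraffah, Hilbert-scale stability of posterior diffusion priors for ill-posed signal recovery, arXiv:2610.27030.

\bibitem{PY} F. Permenter and C. Yuan, Interpreting and improving diffusion models from an optimization perspective, \emph{ICML} (2024).

\bibitem{Pidstrigach22} J. Pidstrigach, Score-based generative models detect manifolds, \emph{NeurIPS} (2022).

\bibitem{Pidstrigach24} J. Pidstrigach, Y. Marzouk, S. Reich and S. Wang, Infinite-dimensional diffusion models, \emph{J. Mach. Learn. Res.} 25 (2024).

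\bibitem{UCoS} F. Schneider, D.-L. Duong, M. Lassas, M. V. de Hoop and T. Helin, An unconditional representation of the conditional score in infinite-dimensional linear inverse problems, arXiv:2405.15643.

\bibitem{Source} F. Schneider, M. Mozumder, K. Tamarov, L. Taghizadeh, T. Tarvainen, T. Helin and D.-L. Duong, Score-based diffusion models for severely ill-posed problems in diffuse optical tomography, arXiv:2602.03449.

\bibitem{Skreta} M. Skreta et al., Feynman--Kac correctors in diffusion: annealing, guidance, and product of experts, \emph{ICML} (2025), arXiv:2503.02819.

\bibitem{Talagrand} M. Talagrand, Transportation cost for Gaussian and other product measures, \emph{Geom. Funct. Anal.} 6 (1996).

\bibitem{Wu} Y. Wu, M. Chen, Z. Li, M. Wang and Y. Wei, Theoretical insights for diffusion guidance: a case study for Gaussian mixture models, arXiv:2403.01639.

\end{thebibliography}

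\end{document}
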